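# A Short Convergence Proof for Successive Approximation of the Inverse Operator in the Zero-Residual Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iakymchuk and Shakhno stated, without proof, a local convergence theorem for an inversion-free Gauss-Newton type method. We prove quadratic convergence by applying one error identity to both branches of the method. The assumptions are a zero residual, a full-rank Jacobian at the solution, a Lipschitz condition on a ball about the solution, and an explicit bound on the initial errors. Their theorem follows with its stated constants after one necessary correction: the ball must be centered at the solution rather than at the initial point.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be Fréchet differentiable with Jacobian $J=F'$. The associated nonlinear least squares problem is

$$\min_{x\in\mathbb R^n}\ \tfrac12F(x)^TF(x).\tag{1}$$

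Each Gauss-Newton step for (1) requires solving a system with the matrix $J^TJ$. Iakymchuk and Shakhno [1] avoid this by updating an approximate inverse together with the iterate. For nonlinear equations, this idea goes back to Ulm [2], Moser [3] and Hald [4]. For the problem (1), secant and Potra-type variants are analyzed in [5, 7], and convergence conditions for successive and parallel variants are presented in [6].

This note proves Theorem 2.1 of [1], whose proof was deferred there. I know of no published proof of that statement. I know [5–7] only from their abstracts, so I make no line-by-line comparison with them. Two ideas used below belong, as I recall, to the classical analysis of Ulm's method: measuring both errors by their maximum, and expanding the Newton-Schulz update about the exact inverse. That analysis derives a separate error formula for each branch. The simplification here is that one three-term identity serves both. The only analytic tool is the mean value inequality. No second derivatives, perturbation lemma for inverses or majorizing sequences are needed.

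In the text of [1] available to me, the Lipschitz condition is imposed on a ball about the initial point. In that form the theorem is false (see Section 3), so the ball is centered here at the solution. Theorem 2.1 below contains the whole convergence argument. Corollary 2.2 then checks by scalar arithmetic that its constant is smaller than the one in [1].

## 2 Method with Successive Approximation and its Convergence

Starting from a vector $x_0$ and an $n\times n$ matrix $A_0$, the method of [1] computes

$$x_{k+1}=x_k-A_kJ(x_k)^TF(x_k),\tag{2}$$

$$A_{k+1}=A_k\,[\,2E-J(x_{k+1})^TJ(x_{k+1})A_k\,],\qquad k=0,1,2,\dots,\tag{3}$$

where $E$ is the identity matrix. Vectors carry the Euclidean norm and matrices the spectral norm, which is unchanged by transposition. We write $\Omega(x,r)$ for the closed ball with center $x$ and radius $r$.

**Theorem 2.1** *Let $F(x^*)=0$, $J_*=J(x^*)$ and $H=J_*^TJ_*$. Suppose that $A^*=H^{-1}$ exists, $\|A^*\|\le B$ and $\|J_*\|\le C$. Put $r_k=\max\{\|x_k-x^*\|,\|A_k-A^*\|\}$, and suppose that*

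$$\|J(x)-J_*\|\le L\|x-x^*\|\qquad\text{for }x\in\Omega(x^*,r_0).\tag{4}$$

*With $b=B+r_0$ and $g=\sqrt B+Cr_0$, define*

$$K=C^2+\tfrac12gL+bL\left(C+\tfrac12Lr_0\right),\qquad h=\max\{K,\ C^2+bLK(2g+bLr_0)\}.$$

*If $hr_0\le1$, then for all $k\ge0$*

$$r_{k+1}\le hr_k^2\qquad\text{and}\qquad r_k\le(hr_0)^{2^k-1}r_0.\tag{5}$$

*In particular, $x_k\to x^*$ and $A_k\to A^*$ when $hr_0<1$.*

*Proof.* Assume that $r_k\le r_0$. Since $(J_*A^*)^T(J_*A^*)=A^*$, we have $\|J_*A^*\|=\|A^*J_*^T\|\le\sqrt B$. Hence

$$\|A_k\|\le b,\qquad \|J_*A_k\|\le g,\qquad\|A_kJ_*^T\|\le g.$$

Both branches have the form $z_{k+1}=z_k-A_k(U^TW-N)$, where $H(z_k-z^*)=HY-N$:

| Branch | $z_k$ | $z^*$ | $U$ | $W$ | $Y$ | $N$ |
|---|---|---|---|---|---|---|
| (2) | $x_k$ | $x^*$ | $J(x_k)$ | $F(x_k)$ | $x_k-x^*$ | $0$ |
| (3) | $A_k$ | $A^*$ | $J(x_{k+1})$ | $UA_k$ | $A_k$ | $E$ |

Expanding the right-hand side verifies the identity

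$$z_{k+1}-z^*=(A^*-A_k)H(z_k-z^*)-A_kJ_*^T(W-J_*Y)-A_k(U-J_*)^TW.$$

Therefore

$$\|z_{k+1}-z^*\|\le C^2r_k^2+g\,\|W-J_*Y\|+b\,\|U-J_*\|\,\|W\|.\tag{6}$$

In the branch (2), condition (4) gives $\|U-J_*\|\le Lr_k$. It also bounds the derivative of $\tau\mapsto F(x^*+\tau Y)-\tau J_*Y$ on $[0,1]$ in norm by $L\tau r_k^2$. By the mean value inequality, $\|W-J_*Y\|\le\frac12Lr_k^2$, and so $\|W\|\le(C+\frac12Lr_0)r_k$. Now (6) yields

$$t:=\|x_{k+1}-x^*\|\le Kr_k^2\le r_0.$$

Thus (4) applies at $x_{k+1}$. In the branch (3) it gives $\|U-J_*\|\le Lt$, so $\|W-J_*Y\|\le bLt$ and $\|W\|\le g+bLt$. Now (6) yields

$$\|A_{k+1}-A^*\|\le C^2r_k^2+bLt(2g+bLt)\le hr_k^2.$$

Hence $r_{k+1}\le hr_k^2\le r_0$, and (5) follows by induction. ∎

The same proof works for any induced norms with $g=bC$, provided that the bound $C$ and condition (4) are also assumed for the transposes.

We now recover the statement of [1]. Its additional hypothesis $\|J(x)-F'(x)\|\le L$ holds trivially. Its constants and its exponent $k-1$ may contain misprints, but we take them exactly as they appear in the available text.

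**Corollary 2.2** *Keep the hypotheses of Theorem 2.1 up to and including (4), with $r_0>0$ and $b=B+r_0$. Put*

$$K_0=C^2+bC\,\frac{2L+1}{L+1/2}=C^2+2bC,\qquad h_0=\max\{K_0,\ C^2+b^2LK_0(2C+L+r_0)\}.$$

*If $h_0\le1/r_0$, then $h<h_0$. Consequently $x_k\to x^*$, $A_k\to A^*$, and*

$$r_k\le(h_0r_0)^{2^k-1}r_0\le(h_0r_0)^{k-1}r_0,\qquad k=0,1,2,\dots$$

*Proof.* By Theorem 2.1, only $h<h_0$ needs proof. If $L=0$, then $h=C^2<K_0$. So let $L>0$, and put

$$u=C^2r_0,\qquad v=bC,\qquad y=bL,\qquad M=C^2+K_0\,y(2v+y).$$

Then $M<h_0$, and we show that $h\le M$.

From $1=\|A^*H\|\le BC^2$ we get $Cv\ge1$ and $g\le v$. From $Mr_0\le1$ and $K_0\ge C^2$ we get

$$u(1+2vy+y^2)\le1.\tag{7}$$

In particular $(Cv)^2Lr_0/C=uvy\le1$, so $Lr_0\le C$. Together with $gL\le Cy$, this gives $K\le C^2+2Cy\le M$.

It remains to show that $K(2g+yr_0)\le K_0(2v+y)$. With $S=2gC+g^2/b$, we have

$$K(2g+yr_0)=2gC^2+y\,(S+gLr_0+Kr_0),\qquad K_0(2v+y)=2vC^2+4v^2+yK_0.$$

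Since $gLr_0+Kr_0\le u+3Cyr_0\le u(1+3vy)$, it suffices to prove

$$u\,(y+3vy^2)\le4v^2+(K_0-S)\,y.\tag{8}$$

*Case $v\ge4/5$.* Put $s=C\sqrt B\ge1$. The Cauchy-Schwarz inequality gives $g^2\le b(1+u)$, so $S\le2s+1+3u$. The AM-GM inequality gives $K_0\ge C^2+BC+BC\ge3s^{4/3}\ge2s+1$. Thus $K_0-S\ge-3u$. Now (8) follows, because by (7)

$$u\,(4y+3vy^2)\le4v^2u\,(2vy+y^2)\le4v^2.$$

*Case $v<4/5$.* We have $S\le3Cv$ and $C\ge1/v\ge3v/2$. Hence

$$K_0-S\ge C(C-3v)+2v\ge v^{-2}+2v-3=:d.$$

By AM-GM, $d\ge0$ and $d+2v\ge3\sqrt[3]4-3>3/2$. Also $8v^3+d\ge1$, since $d\ge1$ when $v\le1/2$. Comparing coefficients of the powers of $y$ therefore gives

$$y+3vy^2\le(4v^2+dy)(1+2vy+y^2).$$

Multiplying by $u$ and using (7) proves (8). ∎

## 3 Numerical Results

Two scalar examples, computed exactly, show that the estimate (5) can be attained and that the center of the ball matters. Let $F_1(x)=x$, and define $F_2$ by

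$$F_2(0)=0,\qquad F_2'(x)=\begin{cases}1,&x\ge0,\\(1+16x)^2,&x<0.\end{cases}$$

Both problems have the unique solution $x^*=0$, with $A^*=B=C=1$. Take $x_0=1/4$ and $A_0=5/4$. Then $r_0=1/4$ and $x_1=-1/16$ in both cases.

**Table 1** Errors $r_k$ of the method (2)-(3).

| Function | $r_0$ | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| $F_1$ | $4^{-1}$ | $4^{-2}$ | $4^{-4}$ | $4^{-8}$ |
| $F_2$ | $1/4$ | $3/2$ | $4$ | $9$ |

For $F_1$ we have $L=0$, $h=1$ and $r_k=4^{-2^k}$, so (5) holds with equality.

For $F_2$, the Lipschitz condition holds on $\Omega(x_0,r_0)=[0,1/2]$ with every $L\ge0$, and $h_0=7/2<1/r_0$ for all small $L$. However, $F_2'(x_1)=0$. Hence $x_k=-1/16$ and $A_k=2^kA_0$ for all $k\ge1$, and neither sequence approaches its target.

A Lipschitz condition on $\Omega(x_0,r_0)$ alone is therefore insufficient. It does suffice if all iterates remain in that ball, because the proof uses (4) only on the segments from $x^*$ to $x_k$. Without this proviso, (4) may be replaced by the same condition on $\Omega(x_0,2r_0)$, which contains $\Omega(x^*,r_0)$.
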